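\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}

\begin{document}

\title{A Short Proof of the Subscription Equilibria in Timely Gossip Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study users who track a changing event through independent Bernoulli gossip, and who subscribe to a server only if gossip fails to keep their expected version age below a threshold. Kaswan, Bastopcu, Ulukus, Etesami and Ba\c{s}ar determined the stable periodic subscription patterns on the bidirectional line, the unique stable number of subscribers in a fully-connected network, and the server's critical sampling rates. We give a short, self-contained proof of these results for every positive sampling rate. Counting the versions that a user is missing expresses its mean age through the mean delay of a single rumor. The line is then settled by exchanging two summands, and the fully-connected network by a set inclusion. The proof uses no recursion for the ages of sets of users, no time reversal and no ergodicity argument.
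\end{abstract}

\section{Introduction}
Time is slotted, and an event $E$ produces a new version in each slot with probability $p_e$. A server $R$ samples the event with probability $\beta$ per slot. The users are the vertices of an undirected graph $G$. In each slot, a user sends its version to each neighbor with probability $p$, and a receiver retains the newest version it has seen. If $V_E(t)$ and $V_i(t)$ are the versions at the event and at user $i$, the version age of that user is $X_i(t)=V_E(t)-V_i(t)$.

A user for whom gossip is too slow subscribes, and then hears from the server in every slot. The server earns from subscribers and pays for sampling. It fixes $\beta$ before the users respond, so the interaction is a Stackelberg game.

Kaswan et al.\ introduced this game in \cite{directed} and treated bidirectional networks in \cite{source}. The main result of \cite{source} consists of its Lemmas~5 and~7 and the sampling rates derived from them. On the line, the stable subscription periods form an interval $\{m^*,\ldots,m^{**}\}$ with $m^*=\lfloor m^{**}/2\rfloor+1$. In the fully-connected network, exactly one number of subscribers is stable. The proof in \cite{source}, which is the only one we know of, builds for each topology a recursion for the age of a set of users, in the manner of Yates \cite{yates}. It then runs four inductions on these recursions, including one over mirrored intervals.

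The closest work to our method is that of Maranzatto and Michelen \cite{fpp}. For continuous-time Poisson gossip, they identify the age in distribution with a first passage time, by reversing time and coupling with Dijkstra's algorithm. A connection with percolation had been noted in \cite{selen}, and \cite{moments} uses the identity to rederive Yates's recursion. Lemma~\ref{lem:age} below is a discrete-time counterpart of that identity for means, so the link between age and delay is not new. These works do not address the subscription game.

Our proof rests on two simplifications. First, the game depends only on means, and these can be found forward in time by the counting argument behind Little's law \cite{little}. This replaces both the recursions and the percolation duality, and it also shows that the limiting ages exist. Second, the one delicate step on the line, that the middle user has the highest age, follows from exchanging two adjacent link delays. This is a four-point coupling of the kind used for stochastic convexity by Shaked and Shanthikumar \cite{ss}; see also \cite{mp}. No cited result is used in the proofs. We first derive the age formula and describe the game, and then treat the two topologies.

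\section{Age Analysis and Subscription Game}
Throughout, $p_e,p,\beta\in(0,1]$, every user has finitely many neighbors, and $\mathcal S$ is the set of subscribers. Let $U_E(t)$ indicate an event update in slot $t$, and let $U_{k,j}(t)$ indicate a transmission from $k$ to $j$ in that slot. All indicators are independent. Their means are $p_e$ for $U_E$, $\beta$ for $U_{E,R}$, $1$ for $U_{R,j}$ with $j\in\mathcal S$, and $p$ for neighboring users. There are no other transmissions. The versions start at $0$ and evolve as
\begin{align}
V_E(t+1)&=V_E(t)+U_E(t),\nonumber\\
V_j(t+1)&=\max\{V_k(t): k=j \text{ or } U_{k,j}(t)=1\},\label{eq:dyn}
\end{align}
where $j$ is the server or a user.

\subsection{Average Age Analysis at the Users}
Let a \emph{rumor} travel over the same transmissions: node $j$ knows it at time $t+1$ if, at time $t$, it was known to $j$ or to some $k$ with $U_{k,j}(t)=1$. For a rumor known at time $0$ exactly to the subscribers, let $T_i$ be the time at which user $i$ learns it. The \emph{delay} of user $i$ is
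\[
d_i(\mathcal S)=\mathbb E[T_i]\in[0,\infty].
\]
It does not depend on $p_e$ or $\beta$, and it is zero for $i\in\mathcal S$.

\begin{lemma}\label{lem:age}
The limit $x_i=\lim_{t\to\infty}\mathbb E[X_i(t)]$ exists in $[0,\infty]$, and
\begin{align}\label{eq:age}
x_i=p_e\left(\beta^{-1}+1+d_i(\mathcal S)\right).
\end{align}
\end{lemma}

\begin{Proof}
Let $D(s)$ be the number of slots that a rumor started at $E$ at time $s$ needs to reach $i$. It is a function of the transmissions alone, and its law does not depend on $s$.

Suppose that version $v$ first appears at $E$ at time $s$. From then on, the nodes holding version $v$ or newer are exactly those that know this rumor. Indeed, both sets start as $\{E\}$, and by (\ref{eq:dyn}) they grow by the same rule. Since $X_i(t)$ is the number of versions newer than the one at $i$,
\[
X_i(t)=\sum_{s=1}^{t}U_E(s-1)\,\mathbf 1\{D(s)>t-s\}.
\]
The two factors in each term are independent, so
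\[
\mathbb E[X_i(t)]=p_e\sum_{k=0}^{t-1}\mathbb P(D(0)>k)\longrightarrow p_e\,\mathbb E[D(0)].
\]
The rumor takes $\beta^{-1}$ slots on average to reach the server. One slot later, the users who know it are exactly the subscribers, and the remaining time has the law of $T_i$. This gives (\ref{eq:age}).\footnote{Initial ages bounded by $K$ add at most $K\,\mathbb P(D(0)>t)$ to $\mathbb E[X_i(t)]$, and so give the same limit.}
\end{Proof}

In particular, a subscriber has age $x_S=p_e(\beta^{-1}+1)$.

\subsection{Game between the Server and Users}
We use the definitions of \cite{directed,source}. For a fixed $L>1$, the \emph{age compatibility (AC) constraint} of user $i$ is $x_i<Lx_S$. A non-subscriber is \emph{AC-stable} if it meets the constraint. A subscriber is AC-stable if it would violate the constraint by unsubscribing alone. The set $\mathcal S$ is AC-stable if all users are. The server's utility is $F_S-c(\beta)$, where $F_S$ is the fraction of subscribers and the cost $c$ is increasing. When several of the subscription sets under consideration are AC-stable, the one with the largest $F_S$ is selected.

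By Lemma~\ref{lem:age}, the AC constraint is equivalent to
\begin{align}\label{eq:ac}
d_i(\mathcal S)<\theta,\qquad\text{where } \theta=(L-1)(\beta^{-1}+1).
\end{align}
Note that $0<\theta<\infty$. Solving for $\beta$, any $d\in[0,\infty]$ satisfies
\begin{align}\label{eq:b}
d\ge\theta\iff\beta\ge b(d),\qquad b(d)=\Big(\frac{d}{L-1}-1\Big)^{-1},
\end{align}
with the conventions $b(\infty)=0$ and $b(d)=\infty$ for $d\le L-1$.

\section{Bidirectional Line Network}
Let the users be the integers, with $i$ adjacent to $i\pm1$. Suppose that $0$ and $m\ge1$ are consecutive subscribers, and write $g(i,m)$ for the delay of user $i\in\{0,\ldots,m\}$.

The rumor reaches $i$ as soon as it has crossed, in order, either the $i$ links leading from $0$ to $i$ or the $m-i$ links leading from $m$ to $i$. These $m$ links are distinct, so the waiting times at them are independent geometric variables $\tau_1,\ldots,\tau_m\ge1$ with parameter $p$. With $W_k=\tau_1+\cdots+\tau_k$ and $W_0=0$, we obtain
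\begin{align}\label{eq:g}
g(i,m)=\mathbb E\left[\min\{W_i,\,W_m-W_i\}\right].
\end{align}

\begin{lemma}\label{lem:mid}
The delay $g(i,m)$ is concave in $i$, and it is largest at $i=\lfloor m/2\rfloor$ and $i=\lceil m/2\rceil$.
\end{lemma}

\begin{Proof}
Fix $0<i<m$ and let $\varphi(w)=\min\{w,W_m-w\}$. Exchanging $\tau_i$ and $\tau_{i+1}$ leaves $W_m$ unchanged and turns $W_i$ into $W_i'=W_{i-1}+\tau_{i+1}$. Hence $\mathbb E[\varphi(W_i')]=g(i,m)$. The points $W_i$ and $W_i'$ lie in $[W_{i-1},W_{i+1}]$ and have the same sum as its endpoints. Since $\varphi$ is concave,
\[
\varphi(W_i)+\varphi(W_i')\ge\varphi(W_{i-1})+\varphi(W_{i+1}).
\]
Taking expectations gives $2g(i,m)\ge g(i-1,m)+g(i+1,m)$. Reversing the order of the $\tau_k$ gives $g(i,m)=g(m-i,m)$, and a symmetric concave sequence is largest in the middle.
\end{Proof}

The largest delay between the two subscribers is therefore
\[
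h(m)=g(\lfloor m/2\rfloor,m)=\max_{0\le i\le m}g(i,m).
\]
Since $W_m\le W_{m+1}$, (\ref{eq:g}) gives $g(i,m)\le g(i,m+1)$, so $h$ is nondecreasing. Also, $h(1)=0$, and $h(m)\ge\lfloor m/2\rfloor$ because every $\tau_k\ge1$. Thus
\begin{align*}
m^*&=\min\{m\ge1: h(2m)\ge\theta\},\\
m^{**}&=\max\{m\ge1: h(m)<\theta\}
\end{align*}
are well defined. By Lemma~\ref{lem:age}, $x_i=x_S+p_e\,g(i,m)$. So $g(i,m)$ is the function $g_1(p,i,m)$ of \cite{source}, and these are the thresholds defined there.

\begin{theorem}\label{thm:line}
On the bidirectional line, for every $m\ge1$:

(a) The periodic set $\mathcal S=m\mathbb Z$ is AC-stable if and only if $m^*\le m\le m^{**}$. Moreover, $m^*=\lfloor m^{**}/2\rfloor+1\le m^{**}$.

(b) We have $m^*\le m$ if and only if $\beta\ge\beta^*(m)$, where $\beta^*(m)=b(g(m,2m))$.
\end{theorem}

\begin{Proof}
By (\ref{eq:ac}), all non-subscribers are AC-stable exactly when $h(m)<\theta$, that is, when $m\le m^{**}$. A subscriber that leaves is in the middle of a gap of length $2m$. It is therefore AC-stable exactly when $h(2m)\ge\theta$, that is, when $2m>m^{**}$. The least such $m$ is $m^*=\lfloor m^{**}/2\rfloor+1$, which is at most $m^{**}$ since $m^{**}\ge1$. This proves (a). It also shows that $m^*\le m$ is equivalent to $h(2m)\ge\theta$, so (b) follows from (\ref{eq:b}).
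\end{Proof}

Among periodic sets, the server thus obtains $F_S=1/m^*$. If a rate $\beta$ yields $m^*=m$, then by (b) the server can lower it to $\beta^*(m)>0$ without reducing $F_S$ or raising the cost. Hence its optimization reduces to the rates $\beta^*(m)$ that lie in $(0,1]$. In particular, if an optimal rate exists, one of these rates is optimal.

\section{Fully-Connected Networks}
Let $G$ be the complete graph on $n$ users. For $0\le m<n$, let $f(m)$ be the delay of a non-subscriber when there are $m$ subscribers, which is well defined by symmetry. By Lemma~\ref{lem:age}, such a user has age $x_S+p_ef(m)$, so $f(m)$ is the function $g(p,m,1)$ of \cite{source}. We have $f(0)=\infty$, and we set $f(n)=0$.

\begin{theorem}\label{thm:fc}
In the fully-connected network:

(a) A set $\mathcal S$ is AC-stable if and only if its size is
\[
m^*_{FC}=\max\{m\in\{1,\ldots,n\}: f(m-1)\ge\theta\}.
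\]

(b) For $1\le m\le n$, we have $m^*_{FC}\ge m$ if and only if $\beta\ge\beta^*_{FC}(m)$, where $\beta^*_{FC}(m)=b(f(m-1))$.
\end{theorem}

\begin{Proof}
Fix the transmissions. If $\mathcal S\subseteq\mathcal S'$, any chain of transmissions that carries the rumor from $\mathcal S$ to $i$ also starts in $\mathcal S'$. Hence $d_i(\mathcal S')\le d_i(\mathcal S)$, and $f$ is nonincreasing.\footnote{This replaces the termwise comparison in \cite[Lemma~6(b)]{source}. As printed, that comparison uses $1-(1-p)^{km}\ge1-(1-p)^{k(m+1)}$, which fails for $0<p<1$.}

The empty set is not AC-stable. By (\ref{eq:ac}), a set of size $m\ge1$ is AC-stable exactly when
\[
f(m)<\theta\le f(m-1),
\]
where the first inequality concerns the non-subscribers and the second a subscriber that leaves. As $f$ falls from $\infty$ to $0$, this holds for $m=m^*_{FC}$ and for no other $m$. Finally, $m^*_{FC}\ge m$ is equivalent to $f(m-1)\ge\theta$, so (b) follows from (\ref{eq:b}).
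\end{Proof}

Here $F_S=m^*_{FC}/n$. As on the line, a rate that yields $m$ subscribers can be lowered to $\beta^*_{FC}(m)$ at no loss, so the server needs to compare only those critical rates that are at most $1$. The rate $\beta^*_{FC}(1)=0$ is understood as the limit $\beta\downarrow0$, as in \cite{source}.

\section{Numerical Results}
The proofs did not require the values of $g$ and $f$, but both are easy to compute. On the line, $W_i>t$ means that $t$ trials produce fewer than $i$ successes. With $B_t\sim\mathrm{Bin}(t,p)$, summing the tail probabilities in (\ref{eq:g}) gives
\[
g(i,m)=\sum_{t\ge0}\mathbb P(B_t<i)\,\mathbb P(B_t<m-i).
\]
For $p=0.2$ and $L=1.6$, we get $h(2)\approx2.78$ and $h(4)\approx6.65$, so that $\beta^*(1)\approx0.276$ and $\beta^*(2)\approx0.099$.

In the fully-connected network, let $q=1-p$ and $1\le m<n$, so that $f(m)\le1/p$. In the first slot, each non-subscriber independently learns the rumor with probability $1-q^m$. Conditioning on the event that a given non-subscriber does not learn it while exactly $j$ others do, we find
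\[
f(m)=1+\!\!\sum_{j=0}^{n-m-1}\!\!\tbinom{n-m-1}{j}(1-q^m)^jq^{m(n-m-j)}f(m+j).
\]
The coefficient of $f(m)$ on the right is less than one, so this determines $f(n-1),\ldots,f(1)$ in turn. For $n=10$, $p=0.2$, $L=1.6$ and $\beta=0.6$, we have $\theta=1.6$, $f(3)\approx1.68$ and $f(4)\approx1.52$. Hence $m^*_{FC}=4$, in agreement with \cite{source}.

\section{Conclusion}
We reproved the equilibrium results of \cite{source} for periodic subscriptions on the line and for the fully-connected network. Counting missing versions turns the AC constraint into a threshold on the mean delay of one rumor. On the line, this delay is concave between consecutive subscribers, which strengthens the midpoint property in \cite{source}, and period $m$ is stable exactly when $h(m)<\theta\le h(2m)$. In the fully-connected network, $m\ge1$ subscribers are stable exactly when $f(m)<\theta\le f(m-1)$. The equilibria and the critical sampling rates follow from these two conditions.

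\begin{thebibliography}{9}
\bibitem{directed}
P.~Kaswan, M.~Bastopcu, S.~Ulukus, S.~R. Etesami, and T.~Ba\c{s}ar. How to make money from fresh data: Subscription strategies in age-based systems. 2024. arXiv:2404.16009.

\bibitem{source}
P.~Kaswan, M.~Bastopcu, S.~Ulukus, S.~R. Etesami, and T.~Ba\c{s}ar. Optimizing profitability in timely gossip networks. 2024. arXiv:2405.00665.

\bibitem{yates}
R.~D. Yates. The age of gossip in networks. In \emph{IEEE ISIT}, July 2021.

\bibitem{fpp}
T.~J. Maranzatto and M.~Michelen. Age of gossip from connective properties via first passage percolation. 2024. arXiv:2409.12710.

\bibitem{selen}
J.~Selen, Y.~Nazarathy, L.~L.~H. Andrew, and H.~L. Vu. The age of information in gossip networks. In \emph{ASMTA}, Lecture Notes in Computer Science. Springer, 2013.

\bibitem{moments}
T.~J. Maranzatto and S.~Ulukus. Deriving moments in the age of gossip process from percolation. 2025. arXiv:2509.13981.

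\bibitem{little}
J.~D.~C. Little. A proof for the queuing formula: $L=\lambda W$. \emph{Operations Research}, 9(3):383--387, 1961.

\bibitem{ss}
M.~Shaked and J.~G. Shanthikumar. Stochastic convexity and its applications. \emph{Advances in Applied Probability}, 20(2):427--446, 1988.

\bibitem{mp}
A.~M. Makowski and T.~K. Philips. Stochastic convexity of sums of i.i.d.\ non-negative random variables with applications. Technical Report ISR TR 1990-51, University of Maryland, 1990.
\end{thebibliography}

\end{document}
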